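# How Many Subspace Searches Prevent the Accumulation of Gradient Errors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex $L$-smooth function whose gradient is known up to an error $\delta$, the Sequential Subspace Optimization method (SESOP) has error $O(LR^2/N^2+\delta R)$ after $N$ steps. It needs neither $\delta$ nor the distance $R$ to the solution, but it solves $N$ exact three-dimensional subproblems. We determine how many subproblems this guarantee requires when $\delta$ and $R$ are unknown. If each subproblem returns a minimizer and the minimal value on an affine subspace of dimension at most $s$, then $\log_{s+2}\log N+O(1)$ of them are necessary and sufficient for deterministic methods. If the answers have an unknown error, which may be added to the estimate, the number becomes $\Theta(\log N)$ for fixed $s$. Both lower bounds hold even if $L$ is known and the inexact gradient can be evaluated without limit.

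## Introduction

Accelerated gradient methods are optimal for smooth convex minimization, but they are sensitive to errors in the gradient [7]. Consider a convex function $f:\mathbb R^n\to\mathbb R$ and an inexact gradient $g$ such that
$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad \|g(x)-\nabla f(x)\|\le\delta\qquad\forall x,y\in\mathbb R^n. \tag{1}$$
We start at the origin and assume that $f$ attains its minimum $f^*$. Let $x^*$ be the minimizer of least Euclidean norm and $R=\|x^*\|$.

The usual estimate for accelerated schemes is $O(LR^2/N^2+\delta\max_k\|x_k-x^*\|)$ [6, 15]. Kuruzov and Stonyakin [12] proved that SESOP [13] does not accumulate the error:
$$f(x_N)-f^*=O\left(LR^2/N^2+\delta R\right). \tag{2}$$
Their result also covers $\gamma$-quasar-convex functions, and their method uses none of $L$, $R$, $\delta$. However, every iteration minimizes the *exact* objective over a three-dimensional affine subspace. They study errors in these subproblems and propose lowering their dimension as further work.

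We determine how much of this exact information is needed. Allow $m$ searches of dimension at most $s$, and let $K$ be the best factor in (2) for a deterministic method that knows neither $R$ nor $\delta$. For searches with an unknown error $\eta$, add $\eta$ to the right-hand side of (2). We prove the following bounds for convex $f$, where $q=m(s+1)$.

| Searches | Lower bound on $K$ | Upper bound on $K$ | Searches needed for $K=O(1)$ |
|---|---|---|---|
| exact | $\frac1{64}N^{1/(9(s+2)^m)}$ | $O(N^{2/(s+2)^{m-3}})$, $m\ge3$ | $\log_{s+2}\log N+O(1)$ |
| inexact | $\frac1{2240}N^{2/(6q+7)}$ | $O(N^{2/q})$, $m\ge1$ | $\Theta(\log N)$ for fixed $s$ |

Thus, on convex problems, the $N$ subproblems of SESOP can be replaced by $\log_5\log N+O(1)$, and no fewer will do. An unknown error in the subproblems increases the required number exponentially.

Other approaches to (2) use a bounded feasible set [6], a stopping rule [15], or the error level as an input [16]. The impossibility of regularizing an ill-posed problem without the noise level goes back to Bakushinskii [2]. Our factor $K$ is a price of adaptivity in the sense of Carmon and Hinder [4]. For stochastic oracles, adapting to both the distance and the noise is known to be costly [1, 4, 8, 11]. Double logarithms arise there from bisection over step sizes [3] and from noisy binary search [4].

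Those lower bounds give the method no exact information about the objective. A single exact search returns real numbers that could identify the whole instance, so a different argument is needed. We show that a subspace of dimension $s$ can be informative about at most $s+1$ groups of scales. We know of no earlier lower bound on the number of searches needed for (2).

The paper has three main sections. Section 1 gives a method with few exact searches. Section 2 proves the matching lower bound. Section 3 treats inexact searches. Two technical proofs are in the appendices.

We use the following definitions, and write $a_+=\max\{a,0\}$.

**Definition 1.** A *search* with accuracy $\eta\ge0$ takes an affine subspace $S$ with $\dim S\le s$. It returns a point $x_S\in S$ and a number $v_S$ with
$$f(x_S)\le\inf_S f+\eta,\qquad |v_S-f(x_S)|\le\eta .$$
In the *exact model* $\eta=0$, and the infima are assumed to be attained. In the *inexact model* $\eta$ is arbitrary.

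A search over a single point is a function evaluation. SESOP itself uses only $x_S$. Our methods also use $v_S$, and our lower bounds allow it.

**Definition 2.** Consider a method that is given $L$ but not $R$, $\delta$, $\eta$, and that makes at most $N$ evaluations of $g$ and at most $m$ searches. It has *factor* $K\ge1$ if its output $\hat x$ satisfies
$$f(\hat x)-f^*\le K\left(LR^2/N^2+\delta R+\eta\right) \tag{3}$$
for all $n$, all $f,g$ as above, and all admissible answers. For a randomized method, the left-hand side is replaced by its expectation.

## 1. A Method with Few Exact Subspace Searches

We first use $g$ alone to produce a short list that contains a good point. The searches then select from this list.

The basic scheme works on the ball $\|x\|\le\rho$. It is the accelerated extragradient scheme of [10] (see also [5]), with a step rule of the kind used in [14]. Put $A_t=t(t+1)/2$, $x_0=z_0=0$ and $\lambda_1=0$. For $t\ge1$ let
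$$\begin{aligned}
\tilde g_t&=g\Big(\tfrac{A_{t-1}x_{t-1}+tz_{t-1}}{A_t}\Big),\qquad
w_t\in\arg\min_{\|w\|\le\rho}\Big\{t\langle\tilde g_t,w\rangle+\tfrac{\lambda_t}2\|w-z_{t-1}\|^2\Big\},\\
x_t&=\tfrac{A_{t-1}x_{t-1}+tw_t}{A_t},\quad g_t=g(x_t),\quad
z_t\in\arg\min_{\|z\|\le\rho}\Big\{t\langle g_t,z\rangle+\tfrac{\lambda_t}2\|z-z_{t-1}\|^2\Big\},\\
\xi_t&=t\langle g_t-\tilde g_t,w_t-z_t\rangle-\tfrac{\lambda_t}2\big(\|w_t-z_{t-1}\|^2+\|w_t-z_t\|^2\big),\qquad
\lambda_{t+1}=\lambda_t+\tfrac{(\xi_t)_+}{4\rho^2}.
\end{aligned} \tag{4}$$
Define $\bar g_t=A_t^{-1}\sum_{i\le t}ig_i$ and $\beta_t=A_t^{-1}\sum_{i\le t}i\langle g_i,w_i\rangle$.

**Lemma 1.** For all $t\ge1$ and $u\in\mathbb R^n$,
$$f(x_t)-f(u)\le\beta_t+\|\bar g_t\|\|u\|+\delta(\rho+\|u\|), \tag{5}$$
$$\beta_t/\rho+\|\bar g_t\|\le 24L\rho/t^2+6\delta. \tag{6}$$

The proof is in Appendix A.

> **Algorithm 1.** Input: an integer $N\ge2$ and any $\bar L\in[L,2^NL]$.
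> 1. Put $G=\|g(0)\|$ and record the triple $(0,0,G)$. Stop if $G=0$. Otherwise set $\rho=r:=G/\bar L$.
> 2. Run (4) with radius $\rho$. After each iteration record the triple $(x_t,\rho,\sigma)$, where $\sigma=\max\{\|\bar g_t\|,\beta_t/\rho\}$.
> 3. As soon as $\beta_t\le-\rho\|\bar g_t\|/2$, double $\rho$ and begin a new run from the origin. Stop after $6N$ iterations in total.

For the analysis, put $\sigma_*=384LR/N^2+12\delta$.

**Lemma 2.** Every recorded triple $(x,\rho,\sigma)$ satisfies $\|x\|\le\rho$ and
$$f(x)-f(u)\le(\sigma+\delta)(\rho+\|u\|)\qquad\forall u\in\mathbb R^n. \tag{7}$$
At least one of them has $\rho\le8R$ and $\sigma\le\sigma_*$.

*Proof.* Each $x_t$ is a convex combination of the $w_i$, so $\|x_t\|\le\rho$. Inequality (7) follows from (5), and for the first triple from convexity.

Suppose the last claim fails. Then $G>\sigma_*\ge12\delta$. Since $G\le LR+\delta$, we get $R>0$ and
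$$2^{-N}G/L\le r\le2R. \tag{8}$$

Consider a run with $\rho\le8R$ that reaches an iteration $t\ge N\sqrt{\rho/(8R)}$. By (6), $\beta_t/\rho+\|\bar g_t\|\le\sigma_*/2$. As $\sigma>\sigma_*$, this forces $\|\bar g_t\|>\sigma_*$. Hence $\beta_t/\rho\le-\|\bar g_t\|/2$, and the run ends.

By (8) and $G>\sigma_*$ we have $8R/r\le2^NN^2/48$, so at most $2N$ of the radii are $\le8R$. The corresponding runs take at most $N\sum_{i\ge0}2^{-i/2}+2N\le6N$ iterations. In particular, the run with $\rho\in(4R,8R]$ ends by the test in step 3. At that moment (5) with $u=x^*$ gives
$$0\le-\tfrac12\rho\|\bar g_t\|+\tfrac14\rho\|\bar g_t\|+\tfrac54\delta\rho .$$
So $\sigma=\|\bar g_t\|\le5\delta\le\sigma_*$, a contradiction. ∎

Next we shorten the list. Given an integer $I\ge1$, put $\kappa=N^{2/I}$ and $\tau_i=G\kappa^{-i}$ for $0\le i<I$. The *candidate* $p_i$ is the point of the first triple with $\sigma\le\tau_i$, if there is one. Thus $p_0=0$.

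Let $i_*$ be the largest $i<I$ with $\tau_i\ge\sigma_*$, or $0$ if there is none. The method does not know $i_*$. The radii never decrease, so by Lemma 2 the candidates $p_0,\dots,p_{i_*}$ exist and come from triples with $\rho\le8R$.

Moreover, $\tau_{i_*}\le\kappa\sigma_*$. For $i_*<I-1$ this follows from the definition, and for $i_*=I-1$ it follows from $G/N^2\le\sigma_*$. Therefore (7) gives
$$f(p_{i_*})-f^*\le9R(\tau_{i_*}+\delta)\le10\kappa\sigma_*R. \tag{9}$$

We have no unimodality of the values $f(p_i)$ on which to base a bisection. Instead, we integrate $g$ to predict an upper bound for each value. A prediction that turns out to be false proves that $i>i_*$.

**Lemma 3.** From at most three exact values of $f$, one of which is $f(0)$, and $O(IN^{2/3}\log N)$ values of $g$, one can compute numbers $U_i$ for all candidates such that
$$U_0=f(0),\qquad f(p_i)\le U_i\ \text{ for } i\le i_*,\qquad U_{i_*}\le f^*+63\kappa\sigma_*R .$$

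The proof is in Appendix B. From now on let $d=s+2$.

> **Algorithm 2.** Input: $N$, $\bar L$, $s$ and $m\ge3$.
> 1. Run Algorithm 1. Compute $p_i$ and $U_i$ for $I=\min\{d^{m-3},\lceil\log_2N\rceil\}$.
> 2. List in increasing order the indices $i\ge1$ with $U_i<\min_{j<i}U_j$.
> 3. For $k=m-3,\dots,1$, call every $d^{k-1}$-th entry of the current list a *pivot*. If there are pivots, search the affine hull of their candidates, obtain the value $v$, and delete:
>    - (a) every index $i$ with $U_i\ge v$;
>    - (b) every pivot $i$ with $U_i<v$, together with all larger indices.
> 4. Return the point with the smallest known value of $f$.

**Theorem 1.** Let $f$ be convex, let (1) hold, and let the searches be exact. Algorithm 2 makes $O(N)$ evaluations of $g$ and at most $m$ searches of dimension at most $s$. For an absolute constant $C$, its output satisfies
$$f(\hat x)-f^*\le C\,N^{2/(s+2)^{m-3}}\left(LR^2/N^2+\delta R\right).$$

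*Proof.* We claim that the list has at most $d^k-1$ entries before round $k$. This holds initially, and it implies that there are at most $d-1=s+1$ pivots. The $U_i$ decrease along the list, so (a) deletes an initial segment, while (b) deletes a final segment. Every pivot is deleted. What remains is a segment without pivots, of length at most $d^{k-1}-1$. This proves the claim and shows that the list is empty at the end.

Let $i^\circ$ be the first index minimizing $U_i$ over $0\le i\le i_*$. If $i^\circ=0$, the known value $f(0)$ is at most $U_{i_*}$. Otherwise $i^\circ$ is in the initial list. A pivot with $U_i<v$ has $U_i<f(p_i)$, so $i>i_*$ by Lemma 3. Hence (b) never deletes $i^\circ$. It is therefore deleted by (a), in a round with $v\le U_{i^\circ}\le U_{i_*}$.

In both cases $f(\hat x)-f^*\le63\kappa\sigma_*R$, where $\kappa\le4N^{2/d^{m-3}}$. The number of evaluations of $g$ is at most $12N+1+O(N^{2/3}\log^2N)$. ∎

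**Remark 1.** To meet the budget in Definition 2, replace $N$ by a fixed fraction of $N$, and return $0$ if $N$ is below an absolute constant. This changes only $C$.

**Remark 2.** For $s\ge1$, one more exact search removes the input $\bar L$, so that the method needs no problem parameters, like SESOP. Take $r=(f(0)-\min_tf(tg(0)))/G$. If $G>\sigma_*$, the numerator lies between $(G-\delta)^2/(2L)\ge G^2/(4L)$ and $(G+\delta)R\le2GR$. This gives (8), the only property of $r$ that we used. If $r=0$, then $G\le\sigma_*$ and we return $0$.

## 2. Lower Bound for Exact Subspace Searches

We construct many convex functions that share one inexact gradient and have their minimizers at different scales. As is common in lower bounds [9], we obtain smoothness by infimal convolution.

Let $L=1$, $M\ge64$ and $M^{3n+1}\le N^2$. Put
$$Q=\prod_{l=1}^n[0,M^{2l}],\qquad Y_l(y)=M^{-l}y_l,\qquad T_b=\sum_{l>b}Y_l .$$
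On $Q$ we have $0\le Y_l\le M^l$ and $\sum_{l\le b}Y_l\le2M^b$. The Lipschitz constant of $T_b$ satisfies $\operatorname{Lip}(T_b)\le2M^{-b-1}$.

A *penalty* is a nonnegative convex Lipschitz function $H$. Define
$$f[H](x)=\min_{y\in Q}\Big\{H(y)-T_0(y)+\tfrac12\|x-y\|^2\Big\},\qquad g=\nabla f[0].$$
Call the minimizing $y$ the *proximal point* of $x$. As a Moreau envelope, $f[H]$ is convex and $1$-smooth, with gradient $x-y$. It has the same minimum and minimizers as $H-T_0$ on $Q$, and it is coercive because $Q$ is bounded.

For an affine subspace $S$, let $x_H$ be the least-norm minimizer of $f[H]$ on $S$, and let $y_H$ be its proximal point.

**Lemma 4.** For any penalties $H,H'$ there is a vector $e$ such that $y_H-e$ lies in the translate of $S$ through $y_{H'}$ and
$$\|e\|^2\le(H'-H)(y_H)-(H'-H)(y_{H'}). \tag{10}$$
Moreover, $\|\nabla f[H]-g\|\le\operatorname{Lip}(H)$ everywhere.

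*Proof.* The point $y_H$ minimizes $\Psi_H=H-T_0+\frac12\operatorname{dist}(\cdot,S)^2$ on $Q$. Let $\Pi$ be the projector onto the orthogonal complement of the direction space of $S$, and put $e=\Pi(y_H-y_{H'})$. Since $\Psi_H(y)-\frac12\|\Pi y\|^2$ is convex,
$$\Psi_H(y_{H'})\ge\Psi_H(y_H)+\tfrac12\|e\|^2 .$$
Adding the same inequality with $H$ and $H'$ exchanged gives (10).

For $S=\{x\}$ and $H'=0$ we have $e=g(x)-\nabla f[H](x)$, and (10) gives $\|e\|^2\le\operatorname{Lip}(H)\|e\|$. ∎

We will combine Lemma 4 with the following fact.

**(D)** *Let $\tilde y^1,\dots,\tilde y^p$ lie in an affine subspace of dimension at most $s$. If linear forms $Z_1,\dots,Z_p$ satisfy $Z_t(\tilde y^t)>\sum_{u\ne t}|Z_u(\tilde y^t)|$ for all $t$, then $p\le s+1$.*

Indeed, the matrix $(Z_u(\tilde y^t))$ is strictly diagonally dominant. So the points are linearly independent, while their span has dimension at most $s+1$.

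A penalty $H$ has *type* $j$ if $\operatorname{Lip}(H)\le6M^{-j-1}$ and the following hold for some $\vartheta\in\{0,M^{j-1}\}$, with $\vartheta=0$ if $j=n$:

- $H\ge2(T_j-\vartheta)_+$ on $Q$;
- $H$ vanishes at the point $y^*$ that has $Y_l=M^l$ for $l\le j$, $Y_{j+1}=\vartheta$ if $j<n$, and all other coordinates zero.

For such $H$, call $x$ *good* if $f[H](x)-\min f[H]\le M^j/4$.

**Lemma 5.** If $H$ has type $j$, then $(f[H],g)$ satisfies (1) with $\delta=6M^{-j-1}$, and
$$R^2/N^2+\delta R\le16M^{j-1}. \tag{11}$$
No point is good for two penalties of different types.

*Proof.* The value of $\delta$ comes from Lemma 4. For $y\in Q$,
$$(H-T_0)(y)-(H-T_0)(y^*)\ge\sum_{l\le j}\big(M^l-Y_l(y)\big)+|T_j(y)-\vartheta|. \tag{12}$$
So $y^*$ is a minimizer and $R\le\|y^*\|\le2M^{2j}$. Together with $M^{3j+1}\le N^2$, this gives (11).

If $x$ is good, then by (12) its proximal point $y$ satisfies
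$$Y_j(y)\ge\tfrac34M^j,\qquad T_j(y)\le\tfrac14M^j+M^{j-1}\le\tfrac14M^{j+1},\qquad\|x-y\|\le M^{j/2}.$$
Suppose $x$ is also good for a penalty of type $i>j$, with proximal point $y'$. Then $Y_i(y')\ge\frac34M^i$ and $Y_i(y)\le\frac14M^i$. Hence $\frac12M^{2i}\le\|y-y'\|\le2M^{i/2}$, which is false. ∎

We now arrange the scales in a tree of integer intervals, called *blocks*. A block of height $0$, or *leaf*, is a single index. A block of height $k\ge1$ consists of one spare index, then consecutive blocks of height $k-1$ (its *children*), then one more spare index. There are two children if $k=1$, and $d=s+2$ children if $k\ge2$.

By induction, a block of height $k\ge1$ has length between $k+1$ and $6d^{k-1}-2$. Let $[1,n]$ be a block of height $m+1$. For a block $B=[a,b]$ of height $k$, put
$$P_B=2\cdot4^k\,(T_b-M^{a-1}),\qquad H_B=\max\{0,\ P_{B'}:B'\supseteq B\}.$$

For a leaf $j$, the penalty $H_j:=H_{\{j\}}$ has type $j$ with $\vartheta=M^{j-1}$. Indeed, $P_{\{j\}}=2(T_j-M^{j-1})$. A block $B=[a,b]$ of height $k$ that contains $j$ has $b\ge j+k$. Hence $\operatorname{Lip}(P_B)\le4M^{-j-1}$, and $P_B(y^*)<0$ if $k\ge1$.

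For the function $f[H]$, let the search return $x_H$ and $f[H](x_H)$. The next lemma is the main step.

**Lemma 6.** Let $B$ be a block of height $k\ge2$ and let $\dim S\le s$. Then $B$ has a child $C$ such that the search over $S$ returns the same answer for $f[H_j]$ for all leaves $j\in C$.

*Proof.* Let $C_t=[a_t,b_t]$, $t=1,\dots,d$, be the children in increasing order. Write
$$H^t=H_{C_t},\qquad x^t=x_{H^t},\qquad y^t=y_{H^t},\qquad D_t=T_{a_t-1}(y^t).$$

First suppose that for some $t$,
$$D_t\le\max\{M^{a_t},\,4T_{b_t}(y^t)\}. \tag{13}$$
A block $B'=[a',b']\subsetneq C_t$ has height at most $k-2$ and $a'\ge a_t+1$. Therefore
$$P_{B'}(y^t)\le2\cdot4^{k-2}(D_t-M^{a_t})_+\le2\cdot4^{k-2}\big(4T_{b_t}(y^t)-M^{a_t}\big)_+\le\big(P_{C_t}(y^t)\big)_+ .$$
So for every leaf $j\in C_t$ we have $H_j\ge H^t$, with equality at $y^t$. It follows that $f[H_j]\ge f[H^t]$, with equality at $x^t$. The two functions have the same minimum on $S$. The minimizers of $f[H_j]$ on $S$ form a subset of those of $f[H^t]$, and this subset contains $x^t$. Hence the answer is $(x^t,f[H^t](x^t))$ for every leaf $j\in C_t$.

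It remains to show that (13) cannot fail for all $t$. Suppose it does, and put $Z_t=\sum_{l\in C_t}Y_l$. Then $D_t>M^{a_t}$ and
$$Z_t(y^t)>\tfrac34D_t,\qquad\sum_{l\notin C_t}Y_l(y^t)<\Big(\tfrac14+\tfrac2M\Big)D_t,\qquad T_0(y^t)\le2D_t. \tag{14}$$

For $t\ge2$ we have $D_1<\frac83M^{b_1}<M^{a_t}<D_t$. Also $a_t>|C_1|\ge k$, so $D_t>2\cdot4^k$. On $Q$, each $H^t$ lies between $H_B$ and $H_B+2\cdot4^{k-1}T_0$. By Lemma 4 there are points $\tilde y^t=y^t-e^t$ in the translate of $S$ through $y^1$, with $e^1=0$ and
$$\|e^t\|^2\le2\cdot4^{k-1}\big(T_0(y^t)+T_0(y^1)\big)\le2\cdot4^kD_t\le D_t^2\qquad(t\ge2).$$
Thus $\sum_l|Y_l(e^t)|\le2D_t/M$ for all $t$, and (14) gives
$$Z_t(\tilde y^t)-\sum_{u\ne t}|Z_u(\tilde y^t)|>\Big(\tfrac12-\tfrac4M\Big)D_t>0 .$$
By (D), $d\le s+1$, a contradiction. ∎

**Theorem 2.** In the exact model, every deterministic method with $m\ge0$ searches of dimension at most $s$ has factor
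$$K\ge\tfrac1{64}\,N^{1/(9(s+2)^m)} .$$
For randomized methods the same bound holds after division by $2(s+2)^m$. Both statements remain true with any number of evaluations of $g$.

*Proof.* Put $M=N^{1/(9d^m)}$. We may assume $M\ge64$, because $K\ge1$. Since $n\le6d^m-2$, we have $M^{3n+1}\le N^2$.

All the functions $f[H_j]$ share the inexact gradient $g$, so its values reveal nothing about $j$. Start at the block $[1,n]$, and at each search pass to the child given by Lemma 6. Every leaf of the current block is consistent with all answers so far.

After at most $m$ searches, the current block has height at least $1$ and so contains two leaves. The method returns the same point for both. By Lemma 5 this point is not good for one of them, say $j$. The error then exceeds $M^j/4$, and (11) gives $K\ge M/64$.

The $2d^m$ instances and their answers do not depend on the method. A randomized method fails on at least one instance for every value of its random seed. So it fails on some fixed instance with probability at least $1/(2d^m)$. ∎

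**Corollary 1.** There is an absolute constant $K_0$ with the following property. For $K_0\le K\le N$, the least number of exact searches of dimension at most $s$ with which a deterministic method attains factor $K$ is
$$\log_{s+2}\frac{\log N}{\log K}+O(1),$$
where $O(1)$ is bounded in absolute value by an absolute constant.

*Proof.* Let $\Lambda=\log N/\log K$. As $64K\le K^2$, Theorem 2 requires $d^m\ge\Lambda/18$. By Theorem 1 and Remark 1, the condition $d^{m-3}\ge4\Lambda$ is sufficient once $K\ge C^2$. ∎

**Remark 3.** For fixed $K$ and $s$, the randomized bound gives $(s+2)^m=\Omega(\log N/\log\log N)$. So randomization does not change the leading term $\log_{s+2}\log N$.

## 3. Subspace Searches with Inexact Answers

Now let the searches have an unknown accuracy $\eta$. A failed prediction may be caused by $\eta$ rather than by $\delta$, so rule (b) of Algorithm 2 is no longer valid. The usual grid search is still available.

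**Theorem 3.** Let $f$ be convex, let (1) hold, and let $m\ge1$ and $q=m(s+1)$. Given $\bar L\in[L,2^NL]$, a deterministic method with $O(N)$ evaluations of $g$ and $m$ searches of dimension at most $s$ and unknown accuracy $\eta$ attains
$$f(\hat x)-f^*\le C\,N^{2/q}\left(LR^2/N^2+\delta R\right)+3\eta,$$
where $C$ is an absolute constant.

*Proof.* Run Algorithm 1 and form the candidates for $I=q$. Split them into at most $m$ groups of at most $s+1$ points, and search the affine hull of each group. Return the point with the smallest reported value. If $S$ is the hull of the group containing $p_{i_*}$, then $f(\hat x)\le v_S+\eta\le f(p_{i_*})+3\eta$. Now apply (9). ∎

The next theorem shows that adaptive searches and randomization can improve this exponent by at most a constant factor.

**Theorem 4.** In the inexact model, every deterministic or randomized method with $m\ge0$ searches of dimension at most $s$ has factor
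$$K\ge\tfrac1{2240}\,N^{2/(6q+7)},\qquad q=m(s+1).$$
This remains true with any number of evaluations of $g$.

*Proof.* Use the functions $f[H]$ of Section 2 with $n=2q+2$ and $M=N^{2/(3n+1)}$. Again we may assume $M\ge64$. This time put
$$P_l=2T_{l-1}+2Y_l,\qquad H_j=\max\{0,\ P_l:j<l\le n\}\qquad(0\le j\le n).$$
For $j\ge1$ the penalty $H_j$ has type $j$ with $\vartheta=0$. Instance $j$ consists of $f[H_j]$, the inexact gradient $g$, and the accuracy $\eta_j=264M^{j-1}$.

For a subspace $S$, call the exact answer $(x^0,v^0)$ for $f[H_0]$ the *reference answer*. Since $H_j\le H_0$,
$$\min_Sf[H_j]\le f[H_j](x^0)\le v^0 .$$
So the reference answer is admissible for instance $j$ whenever $v^0\le\min_Sf[H_j]+\eta_j$, and in that case instance $j$ returns it. Otherwise we say that $S$ *exposes* $j$, and instance $j$ returns its exact answer.

*Step 1: a subspace exposes at most $s+1$ indices.* Let $j$ be exposed and put $y=y_{H_j}$. In this step, functions written without an argument are evaluated at $y$. We have
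$$v^0\le f[H_0](x_{H_j})\le\min_Sf[H_j]+\Delta,\qquad\text{where }\Delta=H_0-H_j .$$
Hence $\Delta>264M^{j-1}$, and $H_0=P_l$ for some $l\le j$. For every $l\le j$,
$$P_l\le P_j+4\sum_{i<j}Y_i\le P_j+8M^{j-1}.$$
Also $P_j=2T_j+4Y_j\le H_j+4Y_j$. Combining these,
$$\Delta-8M^{j-1}\le P_j-H_j\le4Y_j .$$
It follows that
$$Y_j>64M^{j-1}\ge64^j,\qquad\Delta\le5Y_j,\qquad P_l<P_j\ \text{ for } l>j. \tag{15}$$

The last inequality reads $Y_l<Y_j+\sum_{i=j}^{l-1}Y_i$. By induction, $Y_l\le2^{l-j}Y_j$ for $l>j$. For $l<j$, the first inequality in (15) gives $Y_l\le M^l\le64^{l-j}Y_j$. So the linear forms $Z_l=8^{-l}Y_l$ satisfy
$$\sum_{l\ne j}Z_l(y)\le\Big(\tfrac13+\tfrac17\Big)Z_j(y)<\tfrac12Z_j(y).$$

Apply Lemma 4 with $H=H_j$ and $H'=H_0$. It gives a point $\tilde y^j=y-e$ in the translate of $S$ through $y_{H_0}$, with $\|e\|^2\le\Delta\le5Y_j$. Since $Y_j>64^j$, we have $\|e\|\le3Z_j(y)$, and therefore
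$$\sum_l|Z_l(e)|\le\frac{3Z_j(y)}{8M-1}<\tfrac12Z_j(y).$$
Hence $Z_j(\tilde y^j)>\sum_{l\ne j}|Z_l(\tilde y^j)|$. The translate is the same for all exposed $j$, so (D) proves the claim.

*Step 2: counting.* Fix the random seed and run the method against the reference answers. By Step 1, its searches expose at most $q$ indices in total. On each of the remaining instances, of which there are at least $q+2$, the method sees exactly these answers and returns the same point. By Lemma 5, this point is good for at most one of them.

So for every seed the method fails on at least $q+1=n/2$ instances. Some fixed instance $j$ therefore has expected error at least $M^j/8$. By (11), the bracket in (3) is at most $280M^{j-1}$ for this instance. Hence $K\ge M/2240$. ∎

**Corollary 2.** Let $K_0\le K\le N$, where $K_0$ is a sufficiently large absolute constant, and put $\Lambda=\log N/\log K$. With or without randomization, the least number $m$ of inexact searches of dimension at most $s$ that allows factor $K$ satisfies
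$$\frac{\Lambda-7}{6(s+1)}\le m\le\left\lceil\frac{4\Lambda}{s+1}\right\rceil .$$

*Proof.* As $2240K\le K^2$, Theorem 4 requires $6q+7\ge\Lambda$. By Theorem 3 and Remark 1, the condition $q\ge4\Lambda$ is sufficient. ∎

**Remark 4.** The hard functions in Theorems 2 and 4 have only $O(\log N)$ variables. They are convex, and hence $\gamma$-quasar-convex for every $\gamma\in(0,1]$. So both lower bounds apply to the class studied in [12] and to the estimate $K(LR^2/(\gamma N)^2+\delta R/\gamma+\eta)$, with $K$ replaced by $K/\gamma^2$. Our upper bounds use convexity, and we do not claim them for that larger class.

## Conclusion

For smooth convex minimization with unknown gradient error $\delta$ and unknown distance $R$, we have shown the following.

- The non-accumulation estimate of [12] cannot be obtained with a bounded number of searches of bounded dimension, however many inexact gradients are used.
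- For deterministic methods, $\log_{s+2}\log N+O(1)$ exact searches are necessary and sufficient. The dimension of the subproblems affects only the base of the outer logarithm.
- With searches of fixed dimension and unknown accuracy, $\Theta(\log N)$ are necessary and sufficient, even with randomization.

We have not determined the sharp constants in the exponents of the table. It is also open whether Theorem 1 extends, with randomization, to quasar-convex functions.

## Appendix A. Proof of Lemma 1

Since $A_{i-1}(x_i-x_{i-1})=i(w_i-x_i)$, convexity gives
$$A_i\big(f(x_i)-f(u)\big)-A_{i-1}\big(f(x_{i-1})-f(u)\big)\le i\langle\nabla f(x_i),w_i-u\rangle\le i\langle g_i,w_i-u\rangle+i\delta(\rho+\|u\|).$$
Summing over $i\le t$ proves (5).

Now let $\|u\|\le\rho$ and $D=2\rho$. The optimality conditions for $w_i$ and $z_i$ give
$$i\langle\tilde g_i,w_i-z_i\rangle\le\tfrac{\lambda_i}2\big(\|z_i-z_{i-1}\|^2-\|w_i-z_{i-1}\|^2-\|w_i-z_i\|^2\big),$$
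$$i\langle g_i,z_i-u\rangle\le\tfrac{\lambda_i}2\big(\|u-z_{i-1}\|^2-\|z_i-z_{i-1}\|^2-\|u-z_i\|^2\big).$$
Adding them yields
$$i\langle g_i,w_i-u\rangle\le\xi_i+\tfrac{\lambda_i}2\big(\|u-z_{i-1}\|^2-\|u-z_i\|^2\big).$$
The $\lambda_i$ are nondecreasing, and $\sum_{i\le t}\xi_i\le\lambda_{t+1}D^2$. Summing over $i\le t$ and maximizing over $u$, we get
$$A_t\big(\beta_t+\rho\|\bar g_t\|\big)\le\tfrac32\lambda_{t+1}D^2. \tag{16}$$

By (1) and $i^2/A_i\le2$, we have $i\|g_i-\tilde g_i\|\le2L\|w_i-z_{i-1}\|+2i\delta$. Hence
$$\xi_i\le\big(L-\tfrac{\lambda_i}2\big)\big(\|w_i-z_{i-1}\|^2+\|w_i-z_i\|^2\big)+2i\delta D\le(2L-\lambda_i)_+D^2+2i\delta D .$$
So $\lambda_{i+1}\le\max\{\lambda_i,2L\}+2i\delta/D$, and by induction $\lambda_{t+1}\le2L+2\delta A_t/D$. Substituting this into (16) and using $A_t\ge t^2/2$ proves (6). ∎

## Appendix B. Proof of Lemma 3

For a candidate $p_i$, let $a=a(i)$ be the smallest index with $\lfloor3a/I\rfloor=\lfloor3i/I\rfloor$. There are at most three such indices, one of them is $0$, and we evaluate $f(p_a)$ for each. Put $\theta=N^{-2/3}$. Since $0\le i-a<I/3$, we have $\theta\tau_a\le\tau_i\le\tau_a$.

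Partition $[0,\frac12]$ by $t_0=0$ and $t_{k+1}=\min\{\frac12,(1+\theta)t_k+N^{-2}\}$, and reflect this partition onto $[\frac12,1]$. There are $O(N^{2/3}\log N)$ cells. A cell containing $t$ has length at most $\theta\min\{t,1-t\}+N^{-2}$.

With $h=p_i-p_a$, define
$$U_i=f(p_a)+\sum_k(t_k-t_{k-1})\langle g(p_a+t_kh),h\rangle+\tau_i\|h\| .$$
In particular, $U_0=f(0)$.

The function $\varphi(t)=f(p_a+th)$ is convex and has a Lipschitz derivative. The error of its right Riemann sum is
$$E=\sum_k(t_k-t_{k-1})\varphi'(t_k)-\big(\varphi(1)-\varphi(0)\big)=\sum_k\int_{t_{k-1}}^{t_k}(t-t_{k-1})\varphi''(t)\,dt .$$
The bound on the cell lengths and integration by parts give
$$0\le E\le\theta\big(\varphi(0)+\varphi(1)-2\varphi(\tfrac12)\big)+L\|h\|^2/N^2. \tag{17}$$
By (1),
$$E+(\tau_i-\delta)\|h\|\le U_i-f(p_i)\le E+(\tau_i+\delta)\|h\|. \tag{18}$$
For $1\le i\le i_*$ we have $\tau_i\ge\sigma_*\ge\delta$, so $f(p_i)\le U_i$.

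Finally, let $i=i_*$. Both $p_a$ and $p_i$ come from triples with $\rho\le8R$, so $\|h\|\le16R$. Applying (7) to each of them, with $u$ their midpoint, gives
$$\varphi(0)+\varphi(1)-2\varphi(\tfrac12)\le32R(\tau_a+\delta).$$
By (17), $E\le32R(\tau_i+\delta)+\sigma_*R$. Together with (18), (9) and $\delta\le\sigma_*/12$, this gives
$$U_{i_*}-f^*\le57R(\tau_{i_*}+\delta)+\sigma_*R\le63\kappa\sigma_*R .\qquad∎$$
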